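# How Targets Matter: A Few Jointly Predicted Patches Give Masked Autoencoders the Guarantees of Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a masked autoencoder (MAE) is a sum over patches, so it ignores how the masked patches depend on one another. An exact minimizer can therefore discard a label that is readable from slightly more than $\sqrt n$ of the $n$ patches. We show that a bounded amount of joint prediction removes this barrier for every data distribution. Suppose the decoder predicts $r$ masked patches jointly, with $r$ odd. Then the features that any near-optimal encoder produces on a constant number of nested views can simulate a random view of $n^\beta$ patches, for all labels at once, whenever $\beta<\frac{r+1}{r+3}$. This fails for $\beta>\frac r{r+1}$, so the critical exponent is $1-\Theta(1/r)$. Consequently, a label-free head on the frozen features matches the linear-probing risk of contrastive learning on such views, up to a factor of two and a vanishing term.

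## 1 Introduction

A masked autoencoder [3] hides most of an image and is trained to fill it in. Zhang, Wang and Wang [1] proposed that this works because MAE is implicitly a contrastive method. They connect each visible view to its hidden complement in a *mask graph*, and argue that a label transfers when it survives masking and the graph is well connected. Their downstream bound needs a uniformity regularizer and a bi-Lipschitz decoder, and it contains an additive constant.

There is a gap between the graph and the loss. The graph treats the whole hidden view as one target, while the loss scores each hidden patch separately. An encoder can thus be optimal and still lose information that resides in the relations between patches. Modeling the joint law of all hidden patches would close the gap, but that is full generative modeling. This leaves the question:

> *How many patches must be predicted jointly before reconstruction is forced to keep the labels that survive masking?*

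For labels readable from $n^{\beta}$ random patches, with any fixed $\beta<1$, we prove that a constant number suffices. The constant does not depend on the data, although the data may have dependencies of every order and the label may be any function of the view.

Our contributions are as follows:

- **A distribution-free simulation theorem.** Near-optimal reconstruction of odd order $r$ retains every label readable from $n^\beta$ patches when $\beta<\frac{r+1}{r+3}$ (Theorem 3.1). Triples already reach the exponent $2/3$.
- **Downstream guarantees.** We bound the downstream error with no generative model, regularizer, Lipschitz assumption or additive constant (Theorem 4.1).
- **A nearly matching obstruction.** The least sufficient order lies between $\frac1{1-\beta}-1$ and $2\lfloor\frac1{1-\beta}\rfloor-1$ (Theorems 3.1 and 4.2).

## 2 Related Work

**Theory of Masked Pretraining.** The framework of [1] was extended to cross-entropy losses and other masking strategies in [2]. Other analyses assume approximate conditional independence [5], a latent-variable model [6, 7, 8], or compatibility between the label and the token predictions [9]. In particular, Liu et al. [6] show that joint targets can restore identifiability in hidden Markov models. Cai and Shi [10] study when masked prediction identifies the weights of separated modes. We allow every distribution and every near-optimal encoder.

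**Guarantees for Contrastive Learning.** HaoChen et al. [11] bound the probing error through the spectrum of an augmentation graph, and Tosh et al. [12] use redundancy between views. Both objectives involve the joint law of two entire views. We obtain a bound of the first kind from targets of bounded size.

**Decompositions of Measures.** By the pinning lemma [13, 14, 15], after conditioning on up to $t$ random coordinates, $m$ further random coordinates typically have total correlation $O(m^2\log q/t)$. Related results on approximate product structure appear in [16, 17, 18]. Product approximations stop at $m\approx\sqrt n$. This accounts for our exponent at $r=1$, and the new content is the range beyond it.

The proof borrows several ideas:

- the information bottleneck [20];
- splitting a measure until an entropy inequality holds [17];
- sequential coupling [21] and information-based generalization bounds [22];
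- conditionally independent copies [23];
- Cheeger's argument [24] and biased Fourier analysis [25].

Low-degree approximation under non-product measures is studied by different methods in [19].

## 3 Joint Reconstruction Simulates a Masked View

### 3.1 Mathematical Formulation

An image is a random vector $X\in[q]^n$ of patch tokens, as in BEiT [4], with $2\le q\le n$. Its law is arbitrary. A *label* is any $Y\in[c]$, $c\ge2$, jointly distributed with $X$. An *$s$-subset* of a set contains each element independently with probability $s$. A *view* of density $s$ is $V_s=(S,X_S)$, where $S$ is an $s$-subset of $[n]$ independent of $(X,Y)$. Mask ratio $\rho$ corresponds to $s=1-\rho$.

**Reconstruction of Order $r$.** An encoder $f$ is any function of the view $V=V_{1-\rho}$. Draw $i_1,\dots,i_r$ independently and uniformly from $[n]$, and let $R=\{i_1,\dots,i_r\}\setminus S$. The decoder $g$ receives the feature and the positions, and predicts the one-hot vector $\mathbf e_{X_R}$ of the tuple $X_R$:
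$$\mathcal L_r(\rho)=\mathbb E\,\|g(f(V),S,R)-\mathbf e_{X_R}\|^2 .$$
For $r=1$ this is the usual patchwise loss. The excess over the Bayes loss is
$$\mathcal E_r(\rho)=\mathbb E\,\|g(f(V),S,R)-\mathbb P(X_R=\cdot\mid V,R)\|^2 .$$
By Pinsker's inequality, $\mathcal E_r$ is at most twice the excess cross-entropy, so our guarantees cover that loss too.

**The Features of an Image.** The downstream proof in [1] aggregates over all masked views of an image. We use a constant number of nested views. Given $1>\rho_1>\dots>\rho_J>0$, assign independent uniform numbers in $[0,1]$ to the positions, and let $S_j$ be the set of positions whose number exceeds $\rho_j$. Put
$$Z_j=f(S_j,X_{S_j}),\qquad \mathbf Z=(S_j,Z_j)_{j\le J}.$$
The ratios may be arbitrarily close. For example, all of them may lie in $[0.74,0.76]$.

### 3.2 A Bounded Order Suffices

**Theorem 3.1.** *Let $r$ be odd, let $0<\beta<\frac{r+1}{r+3}$, and put $\delta=n^{\beta-1}$. There are $J\in\mathbb N$ and $\eta>0$, depending only on $r$ and $\beta$, such that the following holds for all $1>\rho_1>\dots>\rho_J>0$ and all $n\ge n_0(r,\beta,\rho_1,\dots,\rho_J)$.*

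*Suppose $\mathcal E_r(\rho_j)\le(nq)^{-4r}$ for every $j\le J$. Then there is a randomized map $\Psi$, which depends on no label, such that every label satisfies*
$$\mathrm{TV}\big((Y,\Psi(\mathbf Z)),\,(Y,V_\delta)\big)\le\varepsilon_n:=n^{-\eta}\sqrt{\log c}.$$

**Proof Sketch.** Call a summary of the image *profitable* if the information it gives about a sparse view exceeds a small multiple of its information about the image. A label that survives masking is profitable until it is known. We build from $\mathbf Z$ a variable given which almost no profit remains. Each nested view contributes one round of three steps.

1. *Extraction.* A nearly optimal summary can be computed from a few freshly unmasked patches. Repeating this leaves an image whose conditional law has no sparse cuts under masking.
2. *Locality.* For such a law, the entropy of a sparser view is nearly the risk of a low-degree least-squares predictor. That risk depends only on $r$-wise marginals.
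3. *Exchange.* Resample the summary given the encoder's output. The copy carries no more information about the image, and it has nearly the same joint law with every $r$ masked patches. By locality, it is nearly as profitable.

Each round reduces the remaining profit by a power of $n$. The full proof is in Appendices A.1–A.4.

## 4 Downstream Generalization of Joint Reconstruction

### 4.1 Guarantees for Classification and Linear Probing

Let $\alpha=\min_{\hat y}\mathbb P(\hat y(V_\delta)\ne Y)$ be the label error caused by masking. For a vector-valued representation $\varphi$ of views, define the head
$$\bar\varphi(\mathbf Z)=\mathbb E[\varphi(V_\delta)\mid\mathbf Z],$$
where $V_\delta$ is an independently masked view of the same image. This head is a least-squares regression on frozen features and uses no labels. Write $\mathcal R(\varphi)=\min_\Theta\mathbb E\|\mathbf e_Y-\Theta\varphi\|^2$ for the risk of the best linear probe.

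The augmentation graph of [11] joins two independently masked views of one image. Let $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ be its normalized eigenvalues at density $\delta$.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, every label satisfies the following.*

*(a) Some classifier of $\mathbf Z$ has error at most $\alpha+\varepsilon_n$.*

*(b) For every $\varphi$, we have $\mathcal R(\bar\varphi)\le2\mathcal R(\varphi)+2\varepsilon_n$.*

*(c) Let $\varphi$ consist of the top $p$ eigenfunctions of the augmentation graph, as in spectral contrastive learning, and suppose $\lambda_{p+1}<1$. Then a linear classifier on $\bar\varphi$ has error at most*
$$\frac{32\alpha}{1-\lambda_{p+1}}+4\varepsilon_n .$$

Part (c) has the form sought in [1]. The error is governed by label survival and graph connectivity, and the only assumption on the encoder is a small excess reconstruction loss.

### 4.2 The Effect of the Prediction Order

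**Theorem 4.2.** *Let $2\le m\le n$ and $\alpha_m(s)=\frac12(1-s^m)^{\lfloor n/m\rfloor}$. There are a law on $\{0,1\}^n$, a uniform binary label and an encoder such that:*

*(a) the label can be predicted from $V_s$ with error $\alpha_m(s)$;*

*(b) for each $r$, some decoder has, at every mask ratio, $\mathcal E_r=0$ if $r<m$ and $\mathcal E_r\le2n(r/n)^m$ otherwise;*

*(c) for any number of nested views, every classifier of $\mathbf Z$ has error at least $\frac12-\alpha_m(1-\rho_1)$.*

Take $m=r+1$. An exact minimizer then loses a label that is readable from $n^\beta$ patches for every $\beta>\frac r{r+1}$. The two theorems compare as follows.

| Order $r$ | 1 | 3 | 5 | 9 |
|---|---|---|---|---|
| Always kept for $\beta$ below | 1/2 | 2/3 | 3/4 | 5/6 |
| Can be lost for $\beta$ above | 1/2 | 3/4 | 5/6 | 9/10 |

For $r\ge3$, taking $m=\frac{r+1}2$ shows that an excess loss of order $n^{-(r-1)/2}$ can already lose a label in the range of Theorem 3.1. An accuracy requirement of the form $n^{-\Theta(r)}$ is therefore necessary.

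## 5 Conclusion

Reconstruction inherits the downstream guarantees of contrastive learning on views of $n^\beta$ patches once the decoder predicts $\Theta(1/(1-\beta))$ patches jointly, and this order is needed. The results are asymptotic and concern population losses. The constants $J$ and $n_0$ are large, and we do not bound the cost of fitting the nonlinear head. We leave open the remaining factor of two in the order, and whether a single view can replace the nested views.

## A Proofs

### A.1 Notation

Logarithms are natural and $n$ is large. Constants in $\lesssim$ and $O(\cdot)$ depend only on $r$ and $\beta$.

**Parameters.** Write $r=2k+1$, $\ell=k+2$ and $\gamma=1-\beta$. The hypothesis on $\beta$ says $1<1/\gamma<\ell$. Fix $a\in(1/\gamma,\ell)$ and an integer $h$ with $(\ell-a)h\ge2\ell+1$. Set
$$\theta=n^{-(\gamma-1/a)/12},\quad L=\theta^{-1/(\ell h)},\quad d=\theta^2,\quad\Lambda=(\log n)^{-2},\quad s_i=\theta^8L^{-i},\quad B_i=nL^{-ai}.$$
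We also fix the following quantities.

- $J$ is the least integer with $B_J\le\theta^2$.
- $K$ is the least integer with $L^{-K}\le n^{-4}$. Note that $K>k$.
- $\zeta=n^{-b}$, where the constant $b$ is so large that all errors $n^{O(K)}\zeta$ below are at most $\xi:=L^{-2K-2}$.
- $N$ is the least integer with $n\theta^{N-2}\le\zeta^3$.

The integers $J,K,N$ do not depend on $n$. Since $L^{-a}\ge\theta$,
$$B_J\ge\theta^3\ge n^{-1/4},\qquad s_J\ge\theta^{11}n^{-1/a}=\delta/\theta,\qquad s_{-h}\le\theta^7,\qquad\theta L^{ah}\le1.\tag{1}$$

**States and Profit.** A *state* is a finite-valued variable $W$, jointly distributed with $X$, together with a set $M\subseteq[n]$ of masked positions determined by $W$. Let $\mu_w$ be the law of $X$ given $W=w$. Adjoining a variable $U$ gives the state $(W,U)$ with the same $M$.

With $T$ a fresh $s$-subset of $M$, define
$$H_s(W)=H(X_T\mid T,W),\qquad \Pi_{s,\lambda}(U\mid W)=H_s(W)-H_s(W,U)-\lambda I(U;X\mid W),$$
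and let $\Delta_{s,\lambda}(W)=\max_U\Pi_{s,\lambda}(U\mid W)\ge0$. The maximization separates over $w$. For each $w$ it is the gap between a continuous function on a simplex and its convex envelope, so it is attained by a finite-valued $U$.

To *unmask at rate $t$*, draw a fresh $t$-subset $D$ of $M$. The new state $W_D$ is the variable $(W,D)$ with masked set $M\setminus D$.

Data processing and the chain rule give three facts.

- **(F1)** $\Delta_{s,\lambda}$ is nondecreasing in $s$ and nonincreasing in $\lambda$. Also $\Delta_{s,\lambda}(W_D)\le\Delta_{s,\lambda}(W)$.
- **(F2)** $\Delta_{s,\lambda}(W,U)\le\Delta_{s,\lambda}(W)-\Pi_{s,\lambda}(U\mid W)\le\Delta_{s,\lambda}(W)+\lambda I(U;X\mid W)$.
- **(F3)** If $U$ attains $\Delta_{s,\lambda'}(W)$ and $\lambda'>\lambda$, then $\Delta_{s,\lambda'}(W,U)=0$ and $I(U;X\mid W)\le\Delta_{s,\lambda}(W)/(\lambda'-\lambda)$.

Call $W$ *$\sigma$-connected* if $\Delta_{\sigma,\Lambda}(W)\le\zeta^3$.

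### A.2 Extracting a Summary from Fresh Patches

**Lemma A.1.** *Let $1/n\le s\le1/8$ and $(1+\theta)s\le t\le2s$. Let $A$ and $A'$ be distributed as an $s$-subset and a $t$-subset of a fixed set $M$. They may depend on $\Omega=(U,X)$. Put $\kappa=I(\Omega;A)+I(\Omega;A')$. For each constant $C_0$,*
$$I(U;A,X_A)\le I(U;A',X_{A'})+O_{C_0}(\theta^{-1}\kappa\log n)+n^{-C_0}.$$

*Proof.* Given $\Omega$, generate both sets position by position, using one common uniform variable per position. Position $i$ enters $A$ if its variable is at most $u_i=\mathbb P(i\in A\mid\Omega,A_{<i})$. It enters $A'$ if the variable is at most $v_i=\mathbb P(i\in A'\mid\Omega,A'_{<i})$. This preserves the laws of $(\Omega,A)$ and $(\Omega,A')$. With $\mathrm{kl}$ the binary relative entropy,
$$\kappa=\sum_i\mathbb E\kappa_i,\qquad\kappa_i=\mathrm{kl}(u_i\|s)+\mathrm{kl}(v_i\|t).$$

Given $\Omega$ and the past, the two membership bits take the values $11,01,00,10$ with probabilities
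$$P_i=\big(\min(u_i,v_i),\ (v_i-u_i)_+,\ 1-\max(u_i,v_i),\ (u_i-v_i)_+\big).$$
Let $Q_0=(s,t-s,1-t,0)$, $\tau=\frac12n^{-C_0-1}$ and $Q=(1-\tau)Q_0+(0,0,0,\tau)$. The pair $(A,X_A)$ is determined by $(A',X_{A'},A,X_{A\setminus A'})$. Hence
$$I(U;A,X_A)-I(U;A',X_{A'})\le I(\Omega;A,A')+\mathbb E|A\setminus A'|\log q\le\sum_i\mathbb E\big[\mathrm{KL}(P_i\|Q)+(u_i-v_i)_+\log q\big].$$

Fix $i$ and put $z=|u_i-s|+|v_i-t|$. Each entry of $P_i$ is within $z$ of the corresponding entry of $Q_0$. The inequality $\mathrm{kl}(u\|s)\ge(u-s)^2/(2\max(u,s))$ gives $\kappa_i\ge z^2/(4(2s+z))$.

- If $z\le\theta s$, then $u_i\le v_i$. The bracket is at most $2\tau+\chi^2(P_i\|Q_0)\le2\tau+3z^2/(\theta s)\le2\tau+36\kappa_i/\theta$.
- If $z>\theta s$, then $z\le12\kappa_i/\theta$. Each of the first three entries contributes at most $z+z\log\frac1{\theta s}$ to $\sum P_i\log(P_i/Q_0)$. The last entry contributes at most $z\log(q/\tau)$ to the bracket. So the bracket is at most $2\tau+O(z\log n)$.

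Summing over $i$ proves the lemma. ∎

**Proposition A.2.** *Let $1/n\le s\le\theta^7$, $\lambda\ge\theta^2$ and $B\ge n^{-O(1)}$. Suppose $\Delta_{2s,\lambda}(W)\lesssim B$, and unmask $D$ at rate $d$. There are $s'\in[s,2s/(1+\theta)]$ and a variable $U$, generated from $(W,D,X_D)$ and fresh randomness, such that*
$$I(U;X\mid W_D)\lesssim B/\lambda,\qquad\Pi_{s',2\lambda}(U\mid W_D)\ge\Delta_{(1+\theta)s',2\lambda}(W)-O(\theta B).$$
*In particular, $\Delta_{s,2\lambda}(W_D,U)\lesssim\theta B$.*

*Proof.* The interval $[s,2s]$ contains $\gtrsim1/\theta$ consecutive intervals whose endpoints have ratio $(1+\theta)^3$. By (F1), $\Delta_{\cdot,2\lambda}(W)$ increases by $O(\theta B)$ on one of them, say $[s_*,(1+\theta)^3s_*]$. Put $s'=(1+\theta)^2s_*$.

Let $U^*$ attain $\Delta_{s_*,2\lambda}(W)$, with $D$ independent of $(U^*,X)$ given $W$. By (F3), $I(U^*;X\mid W)\lesssim B/\lambda$. Draw $U$ from the conditional law of $U^*$ given $(W,D,X_D)$.

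Condition on $W=w$, and write $I_w=I(U^*;X)$ and $\Omega=(U,X)$. The triples $(U,D,X_D)$ and $(U^*,D,X_D)$ have the same law. Thus $U$ is independent of $D$, and
$$I(U;D,X)=I(U;D,X_D)\le I_w.$$
It follows that $I(U;X\mid D)\le I_w$ and $I(\Omega;D)=I(U;D\mid X)\le I_w$.

Let $A$ be an $(s_*/d)$-subset of $D$, and let $A'$ be an $s'$-subset of $M\setminus D$. Their marginal densities in $M$ are $s_*$ and $s'(1-d)\in[(1+\theta)s_*,2s_*]$. The bits of $D$ are independent. So by Shearer's inequality, reading a fresh $p$-subset of them reveals at most $pI(\Omega;D)$ about $\Omega$. Therefore
$$\kappa\le(s_*/d+s')I_w\lesssim\theta^5I_w.$$
Lemma A.1 and the independence of $U$ from $(D,A')$ give
$$I(U;X_{A'}\mid D,A')\ge I(U;A',X_{A'})\ge I(U^*;X_A\mid A)-O(\theta^3I_w)-n^{-C_0}.$$

Choose $C_0$ with $n^{-C_0}\le\theta B$ and average over $w$. Since $\theta^3B/\lambda\le\theta B$, we get $\Pi_{s',2\lambda}(U\mid W_D)\ge\Delta_{s_*,2\lambda}(W)-O(\theta B)$. The choice of $s_*$ gives the stated profit bound. The last assertion follows from (F1) and (F2). ∎

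### A.3 Connected States Have Local Entropy

**Lemma A.3.** *Let $W$ be $\sigma$-connected and let $S$ be a $\sigma$-subset of $M$. Outside a set of values $w$ of probability at most $16\zeta$, every probability measure $\nu\le\mu_w/\zeta$ and every function $\psi$ satisfy*
$$\mathrm{Var}_\nu\,\psi\le32\,\mathbb E_\nu\mathrm{Var}_\nu(\psi\mid S,X_S)+16\zeta\|\psi\|_\infty^2.\tag{2}$$

*Proof.* Call $w$ *good* if the maximal profit conditional on $W=w$ is at most $\zeta^2/16$. By Markov's inequality, the other values have probability at most $16\zeta$. Fix a good $w$.

Given a probability measure $\nu'\le\mu_w/\zeta^2$, let $U$ be a bit with $\mathbb P(U=1\mid X=x)=\zeta^2\nu'(x)/\mu_w(x)$. Let $t$ be the total variation distance between the laws of $(S,X_S)$ under $\nu'$ and $\mu_w$. Pinsker's inequality gives
$$2\zeta^2t^2\le I(U;X_S\mid S)\le\zeta^2/16+\Lambda\zeta^2(1+2\log(1/\zeta))\le\zeta^2/8.$$
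Thus $t\le1/4$.

Now let $\nu\le\mu_w/\zeta$. Draw $X\sim\nu$ and resample $X'$ given $(S,X_S)$. If $\zeta\le\nu(E)\le\frac12$, the views under $\nu(\cdot\mid E)$ and $\nu(\cdot\mid E^c)$ are within total variation $\frac12$. Summing $xy/(x+y)\ge\frac12\min(x,y)$ over views gives $\mathbb P(X\in E,X'\notin E)\ge\nu(E)/4$. Hence, whenever $\nu(E)\le\frac12$,
$$\nu(E)\le4\,\mathbb P(X\in E,X'\notin E)+\zeta.$$

Suppose $\psi\ge0$ has support of mass at most $\frac12$. Integrating over the level sets of $\psi^2$ gives
$$\mathbb E\psi^2\le2\,\mathbb E|\psi(X)^2-\psi(X')^2|+\zeta\|\psi\|_\infty^2\le\tfrac12\mathbb E\psi^2+8\,\mathbb E(\psi(X)-\psi(X'))^2+\zeta\|\psi\|_\infty^2.$$
For general $\psi$, subtract a median and apply this to the positive and negative parts. Since $\mathbb E(\psi(X)-\psi(X'))^2=2\,\mathbb E\,\mathrm{Var}(\psi\mid S,X_S)$, we obtain (2). ∎

**Fourier Expansion in the Mask.** For fixed $x$, expand $F(T,x)$ in the orthonormal Fourier basis of the $s$-subset $T$. Its coefficients are
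$$\hat F_A(x)=(s(1-s))^{|A|/2}\,\mathbb E_T\,\partial_AF,$$
where $\partial_A$ is the iterated difference in the mask bits of $A$. Write $F^{=j}$ and $F^{>j}$ for the parts of degree $j$ and of degree above $j$.

Call $F$ *adapted* if it depends on $x$ only through $x_T$. Call it *$m$-local* if $F=\sum_{A\subseteq T,\,|A|\le m}\phi_A(x_A)$, and call the $\phi_A$ its *terms*. We use one standard fact.

- **(T)** Let $S$ be a $\sigma$-subset and let $T$ be a $p$-subset of $S$. Conditional expectation in either direction multiplies each squared Fourier coefficient of degree $j$ by at most $p^j$.

Indeed, the squared correlation of corresponding bits is $p(1-\sigma)/(1-p\sigma)\le p$.

**Lemma A.4.** *Fix a good value $w$ of a $\sigma$-connected state, a probability measure $\nu\le2n^3\mu_w$, a set $M'\subseteq M$, and a function $\omega(x)\in[0,1]$. For $T\subseteq M'$ let $\pi(T,x)=\mathbb E_\nu[\omega\mid X_T=x_T]$. Put $\epsilon=1/L$. Let $T$ have density $O(\epsilon\sigma)$, and take $L^2$ norms over $T$ and $X\sim\nu$. For $0\le m\le K$:*

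*(a) Some $m$-local $\phi$ with terms bounded by $O(n^m)$ has $\|\pi-\phi\|^2\lesssim\|\pi^{>m}\|^2+\xi$.*

*(b) $\|\pi^{>m}\|^2\lesssim\epsilon^{m+1}$.*

*(c) Let $\mathsf AF(T,x)=\mathbb E_{T'}F(T\cup T',x)$, where $T'$ is an independent mask of density $O(\epsilon\sigma)$. Then $\|(\mathrm{Id}-\mathsf A)^K\pi\|^2\lesssim\epsilon^K$.*

*Proof.* **Step 1: centering.** Let $\mathbf T'$ consist of at most $K$ further independent masks of density $O(\epsilon\sigma)$. Let $F(T,\mathbf T',x)=O(1)$ be adapted to the union of all the masks, and put $\Phi=\mathbb E_{\mathbf T'}F$. We claim that some $m$-local $\phi$, with terms $O(n^m)$, makes $G=\Phi-\phi$ satisfy
$$\|G^{=j}\|^2\lesssim\epsilon^{m+1-j}\|\Phi^{>m}\|^2+\epsilon\|F-\Phi\|^2+\xi\qquad(0\le j\le m).\tag{3}$$

For a local function, $\mathbb E_T\partial_A\phi=\sum_{A'\supseteq A}s^{|A'\setminus A|}\phi_{A'}(x_{A'})$, where $s$ is the density of $T$. We can therefore choose the $\phi_A$ in decreasing order of $|A|$ so that
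$$\mathbb E_\nu[\hat G_A\mid X_A]=0\qquad(|A|\le m).$$
Set $\phi_A=0$ on values of probability zero. The recursion gives $|\phi_A|\lesssim n^{m-|A|}$.

Fix $A$ with $|A|=j\le m$, and let $F_A=(s(1-s))^{j/2}\partial_A(F-\phi)$. Its mean over the masks is $\hat G_A$. Its other Fourier coefficients are those of $F-\phi$ at index sets strictly containing $A$. It depends on $x$ only through $x_A$ and the positions in the masks.

Realize each mask as an $O(\epsilon)$-subset of its own $\sigma/(K+1)$-subset of $M'$. These larger sets can be coupled to lie in one $\sigma$-subset $S$ of $M$. Averaging $F_A$ given the larger sets yields an estimator of $\hat G_A$ from $(X_A,S,X_S)$ and independent randomness. Its squared error is bounded by (T).

Apply (2) to $\hat G_A$ under $\nu(\cdot\mid X_A=x_A)$. This is allowed when $\nu(x_A)\ge2n^3\zeta$, and the remaining values contribute $n^{O(K)}\zeta$. Summing over $A$ gives
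$$\|G^{=j}\|^2\le32\sum_{i>j}\binom ij(C\epsilon)^{i-j}\|G^{=i}\|^2+O(\epsilon\|F-\Phi\|^2)+n^{O(K)}\zeta.$$
The middle term collects the coefficients that involve $\mathbf T'$, whose total weight is $\|F-\Phi\|^2$. Since $\binom ij\le(j+1)^{i-j}$ and $G^{>m}=\Phi^{>m}$, downward induction on $j$ proves (3).

**Step 2: parts (a) and (b).** Taking $F=\Phi=\pi$ in (3) gives (a).

Put $y_m=\|\pi^{>m}\|^2$ and $y_{-1}=1$. The function $G=\pi-\phi$ is adapted, so it is orthogonal to $\pi-\omega$. Both functions agree with $\pi$ above degree $m$. Hence
$$y_m=-\sum_{j\le m}\langle(\pi-\omega)^{=j},G^{=j}\rangle\lesssim\sum_{j\le m}\sqrt{y_{j-1}\,(\epsilon^{m+1-j}y_m+\xi)}.$$
By induction $y_{j-1}\lesssim\epsilon^j$, so $y_m\lesssim\sqrt{\epsilon^{m+1}y_m}+\sqrt\xi$. As $\sqrt\xi=\epsilon^{K+1}$, this proves (b).

**Step 3: part (c).** Let $T_1,\dots,T_K$ be independent copies of $T'$. For $E\subseteq[K]$ put
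$$T_E=T\cup\bigcup_{i\in E}T_i,\qquad F^E=\sum_{E\subseteq I\subseteq[K]}(-1)^{|I|}\pi(T_I,\cdot),$$
and let $\Phi^E$ be the average of $F^E$ over $(T_i)_{i\notin E}$. Then $\Phi^\emptyset=(\mathrm{Id}-\mathsf A)^K\pi$ and $\|\Phi^{[K]}\|\le1$. For $E\ne[K]$ we have three facts.

- $\Phi^E$ is orthogonal to every function adapted to $T_E$. The signs in $F^E$ sum to zero, so each $\pi(T_I,\cdot)$ may be replaced by $\pi(T_I,\cdot)-\omega$, which has this property.
- As a function of $T_E$, it satisfies $\|(\Phi^E)^{>K}\|^2\lesssim\epsilon^{K+1}$. This follows from (b), because averaging is a contraction and does not raise the degree.
- $\|F^E-\Phi^E\|^2\le\sum_{E'\supsetneq E}\|\Phi^{E'}\|^2$. To see this, expand in the bits of $T,T_1,\dots,T_K$. Consider a coefficient of $F^E$ that involves exactly the masks in $E'\setminus E$ among those outside $E$. Only terms with $I\supseteq E'$ contribute to it, so it equals the corresponding coefficient of $\Phi^{E'}$.

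Apply (3) with base mask $T_E$ and $m=K$. The three facts give
$$\|\Phi^E\|^2\le\|\Phi^E-\phi\|^2\lesssim\epsilon^{K+1}+\epsilon\sum_{E'\supsetneq E}\|\Phi^{E'}\|^2.$$
Downward induction yields $\|\Phi^E\|^2\lesssim\epsilon^{K-|E|}$, and $E=\emptyset$ is (c). ∎

**Entropy as Least Squares.** Consider families $F$ indexed by $(i,v,u)\in M\times[q]\times[n^{-3},n^3]$. At each index let $\omega=\mathbf 1[X_i=v]$. With $T$ an $s$-subset of $M$, define
$$\|F\|_s^2=s\,\mathbb E\sum_{i\in M}\sum_{v\in[q]}\int_{n^{-3}}^{n^3}\frac{u+\omega}{u(1+u)^2}\,F^2\,\mathrm du.$$
The total weight is $O(nq\log n)$, which is at most $n^3$.

Let $\pi^W$ be the orthogonal projection of $\omega$ onto the families whose entry at $(i,v,u)$ is a function of $(W,T_{<i},X_{T_{<i}})$. As a function, it does not depend on $s$. Each entry has the form in Lemma A.4, with $M'=M_{<i}$ and $\nu\propto(u+\omega)\mu_w$.

For a bit $\omega$ of mean $p$,
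$$\min_z\frac{\mathbb E(u+\omega)(\omega-z)^2}{u(1+u)^2}=\frac{p(1-p)}{(p+u)(1+u)},\qquad\int_0^\infty\frac{p(1-p)\,\mathrm du}{(p+u)(1+u)}=p\log\frac1p.$$
The integrand is at most $(1+u)^{-2}$, so truncating the integral loses at most $2n^{-3}$. The chain rule for entropy now gives
$$H_s(W)-2/n\le\|\omega-\pi^W\|_s^2\le H_s(W).\tag{4}$$

**Proposition A.5.** *Let $W^0,\dots,W^p$ be $O(1)$ states with the same $M$. Suppose each is a function of the next and $W^p$ determines $X$. For each $j<p$, suppose $t_j\ge s$ and that both $W^j$ and $W^{j+1}$ are $\sigma_j$-connected for some $\sigma_j\gtrsim Lt_j$.*

*Then there is a family $\phi$ whose entry at $(i,v,u)$ is $k$-local in $T_{<i}$, with terms that are determined by $W^0$ and bounded by $O(n^k)$, such that*
$$\|\omega-\phi\|_s^2\le H_s(W^0)+O\Big(\frac1n+\sum_{j<p}(s/t_j)^{\ell}\,I(W^{j+1};X\mid W^j)\Big).$$

*Proof.* Fix $j$, and put $\Gamma=\pi^{W^j}-\pi^{W^{j+1}}$ and $I_j=I(W^{j+1};X\mid W^j)$. By (4) and Pythagoras, $\|\Gamma\|_t^2\le I_j+2/n$ for every density $t$.

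Apply Lemma A.4(c) to both states, with $T'$ of density $t_j$, and integrate over the indices. Values that are not good contribute $O(n^3\zeta)$. Since $n^3L^{-K}\le1/n$,
$$\|(\mathrm{Id}-\mathsf A)^K\Gamma\|_s^2\lesssim1/n.$$
Up to this error, $\Gamma$ is a linear combination of $\mathsf A\Gamma,\dots,\mathsf A^K\Gamma$ with bounded coefficients.

For $m\ge1$, $\mathsf A^m\Gamma$ is the conditional expectation, given $T$, of $\Gamma$ evaluated on a superset of some density $t\ge t_j$. By (T) and the prefactor in the norm,
$$\|(\mathsf A^m\Gamma)^{>k}\|_s^2\le(s/t)^{k+2}\|\Gamma\|_t^2.$$
Therefore $\|\Gamma^{>k}\|_s^2\lesssim(s/t_j)^\ell I_j+1/n$.

The last projection $\pi^{W^p}=\omega$ has degree zero in $T$. Telescoping over $j$ thus bounds $\|(\pi^{W^0})^{>k}\|_s^2$ by the stated error term. Take $\phi$ from Lemma A.4(a) with $m=k$, and set $\phi=0$ for values that are not good. Then $\|\pi^{W^0}-\phi\|_s^2$ obeys the same bound. Pythagoras and (4) finish the proof. ∎

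### A.4 Proof of Theorem 3.1

Put $S_0=\emptyset$ and $\rho_0=1$. Generate $S_j$ from $S_{j-1}$ by $N+2$ successive unmaskings. The first has rate $1-\rho_j/(\rho_{j-1}(1-d)^{N+1})$, which is positive for large $n$. The others have rate $d$.

We construct states $W_j$ with masked set $[n]\setminus S_j$. Each $W_j$ is a function of $Z_1,\dots,Z_j$, the sets unmasked so far, and fresh randomness. It will satisfy
$$\Delta_{s_i,\,2^j\theta^2}(W_j)\lesssim B_i\qquad(-h\le i\le j).\tag{5}$$
The constant state $W_0$ qualifies, because $ns_i\log q\le n\le B_i$ for $-h\le i\le0$.

Let $1\le j\le J$ and $\lambda=2^{j-1}\theta^2$. Let $W$ be $W_{j-1}$ after the first unmasking. By (F1), it still satisfies (5) for $j-1$.

**Step 1: an ideal summary.** Apply Proposition A.2 with parameters $(s_j,\lambda,B_{j-1})$ to obtain $D_0$, $U_0$ and $s'$. By (F1) and (F2), the resulting state has $\Delta_{s_{j-h},\lambda}\lesssim B_{j-h}$.

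Since $2^{-N}\Lambda\ge\lambda$, we may apply the proposition $N$ more times, with parameters
$$(2^{-m}s_{j-h},\ 2^{m-1-N}\Lambda,\ \theta^{m-1}B_{j-h}),\qquad m=1,\dots,N.$$
Collect the outputs as $\mathbf D=(D_0,\dots,D_N)$ and $\mathbf U=(U_0,\dots,U_N)$. We have $\theta^NB_{j-h}\le n\theta^{N-1}\le\theta\zeta^3$. So $W^*=(W_{\mathbf D},\mathbf U)$ is $2^{-N}s_{j-h}$-connected.

Later unmaskings are fresh, so the information costs add:
$$I(\mathbf U;X\mid W_{\mathbf D})\le I(U_0;X\mid W_{D_0})+O(B_{j-h}/\Lambda).$$
By (1), $\lambda B_{j-h}/\Lambda\lesssim\theta L^{ah}B_j\le B_j$ and $\theta B_{j-1}\le B_j$.

Put $s=s'(1-d)^{-N}$, so that $s_j\le s\le(1+\theta)s'\le2s_j$. An $s$-subset of the final masked set is a fresh $s'$-subset of the masked set of $W_{D_0}$. Thus $\mathbf U$ reduces entropy at density $s$ by at least as much as $U_0$ did at density $s'$. We conclude that
$$\Pi_{s,2\lambda}(\mathbf U\mid W_{\mathbf D})\ge\Delta_{s,2\lambda}(W)-O(B_j),\qquad\lambda I(\mathbf U;X\mid W_{\mathbf D})\lesssim B_{j-1}.\tag{6}$$

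**Step 2: its entropy is local.** Set $W^0=W^*$. For $0\le i<j$, form $W^{i+1}$ by adjoining a maximizer of $\Delta_{s_{j-h-i-1},\Lambda}(W^i)$. Finally set $W^{j+1}=(W^j,X)$.

By (5), (6) and (F2), $\Delta_{s_{m},\lambda}(W^0)\lesssim B_{m}$ for $-h\le m<j$. Inductively, (F3) gives
$$I(W^{i+1};X\mid W^i)\lesssim B_{j-h-i-1}/\Lambda,$$
and (F2) then preserves $\Delta_{s_m,\lambda}(W^{i+1})\lesssim B_m$ for $-h\le m\le j-h-i-1$. For $i=j$ the displayed bound follows from $H(X)\le n\log q$.

Both $W^i$ and $W^{i+1}$ are $2^{-N}s_{j-h-i}$-connected. Apply Proposition A.5 with $t_i=s_{j-h-i+1}$. By the choice of $h$, the $i$-th error term is
$$\lesssim L^{-\ell(h+i-1)}\,L^{a(h+i+1)}B_j/\Lambda=L^{a+\ell-(\ell-a)(h+i)}B_j/\Lambda\le B_j.$$
We obtain a $k$-local family $\phi[W^*]$ with
$$\|\omega-\phi[W^*]\|_s^2\le H_s(W^*)+O(B_j).\tag{7}$$

**Step 3: exchange.** Draw $U'$ from the conditional law of $\mathbf U$ given $(W_{\mathbf D},Z_j)$, using fresh randomness. Define $W_j=(W_{\mathbf D},U')$. This state has the required form, and $(W_j,Z_j)$ has the same law as $(W^*,Z_j)$. Since $Z_j$ is a function of $(W_{\mathbf D},X)$,
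$$I(U';X\mid W_{\mathbf D})\le I(U';Z_j\mid W_{\mathbf D})=I(\mathbf U;Z_j\mid W_{\mathbf D})\le I(\mathbf U;X\mid W_{\mathbf D}).\tag{8}$$

Let $\widetilde W$ be either $W^*$ or $W_j$. Expand the square in $\|\omega-\phi[\widetilde W]\|_s^2$ and average over $T$. Each term involves one position $i$ and at most two sets of size at most $k$, hence at most $2k+1=r$ masked positions. So
$$\|\omega-\phi[\widetilde W]\|_s^2=\mathbb E\sum_{R\subseteq[n]\setminus S_j,\ 1\le|R|\le r}\psi_R(\widetilde W,X_R),\qquad|\psi_R|\lesssim qn^{2k}\log n,$$
with the same functions $\psi_R$ in both cases.

Let $V=(S_j,X_{S_j})$. Because the views are nested, $\widetilde W$ is a function of $V$, the unmasked sets and fresh randomness. It is therefore independent of $X$ given $V$, and we may average $\psi_R$ against $\mathbb P(X_R=\cdot\mid V)$.

Now replace this conditional law by $g(Z_j,S_j,R)$. The resulting expression depends only on the law of $(\widetilde W,Z_j)$, so it is the same in both cases. Given $S_j$, each $R$ in the sum is the training target with probability at least $n^{-r}$. By Cauchy–Schwarz, the replacement changes the sum by
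$$\lesssim qn^{2k}\log n\cdot n^rq^{r/2}\sqrt{\mathcal E_r(\rho_j)}\le\frac{\log n}{n}\le B_j.$$
Combining this with (4) and (7) gives
$$H_s(W_j)\le\|\omega-\phi[W_j]\|_s^2+2/n\le H_s(W^*)+O(B_j).$$

Together with (8), this shows that both bounds in (6) hold with $U'$ in place of $\mathbf U$. By (F1) and (F2), the first bound gives (5) for $i=j$, and the second gives it for $i<j$. The induction is complete.

**Step 4: the simulator.** Given the masks, the way they were split into unmaskings is independent of $(X,Y)$. So $\Psi$ can generate $W_J$ from $\mathbf Z$. It then draws a $(\delta/\rho_J)$-subset $T$ of $[n]\setminus S_J$, draws $\widetilde X\sim\mu_{W_J}$, and outputs $(T,\widetilde X_T)$.

The set $T$ is a $\delta$-subset of $[n]$ independent of $(X,Y)$. By (1), $\delta/\rho_J\le s_J$. The relative entropy of $(W_J,T,Y,X_T)$ with respect to $(W_J,T,Y,\widetilde X_T)$ is
$$I(Y;X_T\mid W_J,T)\le\Delta_{s_J,2^J\theta^2}(W_J)+2^J\theta^2\log c\lesssim\theta^2\log c,$$
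where we took $U=Y$ in the definition of $\Delta$. Pinsker's inequality proves the theorem with $n^{-\eta}=\sqrt\theta$. ∎

### A.5 Proof of Theorem 4.1

(a) Apply the optimal classifier $\hat y$ to $\Psi(\mathbf Z)$.

(b) Let $\Theta$ be optimal for $\varphi$. By orthogonality,
$$\mathbb E\|\mathbf e_Y-\Theta\bar\varphi\|^2=\mathbb E\|\mathbf e_Y-\mathbb E[\mathbf e_Y\mid\mathbf Z]\|^2+\mathbb E\|\mathbb E[\mathbf e_Y-\Theta\varphi(V_\delta)\mid\mathbf Z]\|^2.$$
The second term is at most $\mathcal R(\varphi)$ by Jensen's inequality. For the first term, apply the Bayes regression function of $V_\delta$ to $\Psi(\mathbf Z)$. Its loss lies in $[0,2]$, so by Theorem 3.1 its risk is at most $\mathcal R(\varphi)+2\varepsilon_n$.

(c) Let $V,V'$ be independently masked views of one image, and let $\mathcal KF(v)=\mathbb E[F(V')\mid V=v]$. This positive semidefinite operator has the eigenvalues $\lambda_i$. For $F(v)=\mathbf e_{\hat y(v)}$,
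$$\langle F,(\mathrm{Id}-\mathcal K)F\rangle=\mathbb P(\hat y(V)\ne\hat y(V'))\le2\alpha.$$
So $F$ is within squared distance $2\alpha/(1-\lambda_{p+1})$ of the span of $\varphi$. Since $\mathbb E\|\mathbf e_Y-F(V)\|^2=2\alpha$, we get $\mathcal R(\varphi)\le8\alpha/(1-\lambda_{p+1})$. A wrong argmax incurs squared loss at least $\frac12$, so (b) gives the claim. ∎

### A.6 Proof of Theorem 4.2

Form $\lfloor n/m\rfloor$ disjoint groups of $m$ positions, and set the remaining patches to zero. Given a uniform bit $Y$, draw the groups independently, each uniform subject to having parity $Y$.

(a) Any fully visible group reveals $Y$. With probability $2\alpha_m(s)$ there is none, and then we guess.

(b) If no group is fully visible, the encoder outputs the view and the decoder is Bayes optimal. Otherwise the encoder computes $Y$ and outputs only the parity of the masked part of each partly masked group.

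In the second case the decoder treats the groups as independent. It takes each partly masked group to be uniform subject to the reported parity, and each fully masked group to be uniform. This is the true conditional law of $X_R$ unless $R$ contains a whole group. That is impossible if $r<m$. In general it has probability at most $n(r/n)^m$, and it costs at most $2$.

(c) Condition on masks for which $S_1$ contains a whole group. This event has probability $1-2\alpha_m(1-\rho_1)$, and on it every $S_j$ contains a whole group.

For each group $G$, the sets $G\setminus S_j$ are nested. All reported parities for $G$ therefore depend on a single proper subset of $G$. The bits in these subsets are jointly uniform and independent of $Y$. Hence $\mathbf Z$ is conditionally independent of $Y$, and every classifier has conditional error $\frac12$. ∎
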